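# Hierarchical Universal Coding Under Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Feder and Merhav showed that an arbitrarily varying source can be compressed as if its states were i.i.d. according to their empirical distribution, at an extra cost of order $\ln n$. Their state sequence is fixed in advance. We let each state depend on the past outputs, so that the data decide which class is active, and we determine the second-order term for every finite source.**

**Each parameter now costs $\frac12(1+\sqrt{1-\rho^2})^2\ln n$ in place of the familiar $\frac12\ln n$, where $\rho$ is the corresponding canonical correlation between state and output. For a strictly positive source, the worst case is $2\ln n$ per parameter. Unless all the correlations equal one, the two-stage mixture and every other permutation-invariant code incur an excess of order at least $\sqrt n$. The result extends to finite-state sources with memory. Its direct part rests on a general theorem: competing with the best of $M$ codes, chosen in hindsight by conditional expected length, costs at most a constant times $\ln^2M$, and this order cannot be improved.**

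*Index Terms*—**Universal coding, arbitrarily varying sources, feedback, minimax redundancy, mixtures, canonical correlations.**

## I. Introduction

Hierarchical universal coding, as formulated by Feder and Merhav [6], asks for one code that does almost as well as if it were told which of several classes contains the source. Their principal example is the arbitrarily varying source (AVS), whose letter $X_t$ is drawn from a known distribution $W_{s_t}$ selected by a hidden state $s_t$. The classes are the types of the state sequence. A mixture within each type, followed by a mixture over the types, has expected length $nH(\bar p)+O(\ln n)$, where

$$\bar p=\frac1n\sum_{t=1}^nW_{s_t}.$$

The second-order term in this setting is now well understood. The inter-class channel of [6] is the noisy permutation channel, studied by Makur [13], by Tang and Polyanskiy [19], and more recently in [7]. The minimax excess over $nH(\bar p)$ is $\frac d2\ln n+O(1)$, where $d+1$ is the rank of the matrix $\{W_s(x)\}$. This is Rissanen's price [16] for $d$ parameters.

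These results assume that the states ignore the outputs. A controller, a user, or an opponent usually sees what the source has emitted, as does the switch in Berger's source coding game [2]. The type of the state sequence is then random and correlated with the noise. The source belongs to no single class, and the active class is known only at the end. Our purpose is to find the cost of adapting to that class.

The main result is that, near a state distribution $w$, the cost is

$$\kappa(w)\ln n,\qquad \kappa(w)=\frac12\sum_{j=1}^d\left(1+\sqrt{1-\rho_j^2(w)}\right)^2, \tag{1}$$

where $\rho_j(w)$ are the canonical correlations between state and output. If several $w$ give the same output distribution, the largest value applies. No positivity or rank assumption is needed. The coefficient equals $d/2$ for a noiseless source and can be as large as $2d$.

The form of the optimal code changes as well. One bit of feedback forces an excess of order $\sqrt n$ on every code that depends only on the letter counts. The code that attains (1) gives recent letters more weight than old ones.

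The closest earlier results come from sequential learning. Prediction from noisy observations is studied in [3] and [20]. Audibert [1] showed that mixtures can have large deviations although their mean performance is good. Wintenberger [21] and van der Hoeven *et al.* [10] control conditional expected losses by second-order corrections, under boundedness assumptions. For a strictly positive AVS, such methods yield an excess of $O(\ln n)$, with a constant that depends on the smallest transition probability. To our knowledge, neither the sharp constant nor any lower bound above $\frac d2\ln n$ was known.

Section II fixes notation and recalls the case without feedback. Section III treats general hierarchies whose active class is chosen in hindsight. Section IV states the results for the AVS, and Sections V and VI prove the direct and converse parts. Section VII treats sources with memory.

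## II. Background

Alphabets are finite and logarithms are natural. We write $\boldsymbol X=(X_1,\dots,X_n)$ and $X^t=(X_1,\dots,X_t)$. A *length function* satisfies $\sum_{\boldsymbol x}e^{-L(\boldsymbol x)}\le1$. Functions on $\mathcal X$ are regarded as vectors, with coordinatewise products, quotients and logarithms. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\|u\|_A^2=\langle u,Au\rangle$.

A *source* is a probability mass function (PMF) on $\mathcal X^n$, and $p_t$ denotes its conditional PMF of $X_t$ given $X^{t-1}$. A *predictor* $q$ is a sequence of PMFs $q_t$, each a function of $X^{t-1}$. Its *conditional expected length* is the random variable

$$\bar L(q)=\sum_{t=1}^n\langle p_t,-\ln q_t\rangle .$$

We use the minimax identity behind the redundancy–capacity theorem [8]. For a finite family of sources indexed by $\theta$, and real numbers $\Phi_\theta$,

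$$\min_L\max_\theta\{E_\theta L(\boldsymbol X)-\Phi_\theta\}=\max\{H(\boldsymbol X)-E\Phi_\Theta\}, \tag{2}$$

where the last maximum is over the distributions of a random index $\Theta$.

An AVS is a finite family $\{W_s,s\in\mathcal S\}$ of PMFs on $\mathcal X$. We discard letters that no state can emit. For a PMF $w$ on $\mathcal S$, put $p_w=\sum_sw(s)W_s$. Let $T$ be the span of the differences $W_s-W_{s'}$, and assume $d=\dim T\ge1$.

A *switch* chooses $S_t$ as a function of $X^{t-1}$, and defines the source with $p_t=W_{S_t}$. We put $\bar p=n^{-1}\sum_tp_t$ and call

$$E[L(\boldsymbol X)-nH(\bar p)]$$

the *excess* of $L$. It equals the redundancy of $L$ minus the expectation of $nI(S;X)$, evaluated at the realized type of the states. It thus corresponds to the inter-class term of [6]. A randomized switch is a mixture of deterministic ones, so allowing it does not change the maximum excess.

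Without feedback, the minimax excess is $\frac d2\ln n+O(1)$. Indeed, there are $O(n^{d/2})$ PMFs $q$ such that every $p_w$ has $D(p_w\|q)\le1/n$ for one of them [19, eq. (11)]. The uniform mixture of the corresponding i.i.d. sources gives the upper bound. The lower bound follows from [4] and the concavity of entropy, by taking i.i.d. states with a smooth prior on $p_w$.

For a positive PMF $q$, let $V(q)$ be the positive definite operator on $T$ defined by

$$\|u\|^2_{V(q)^{-1}}=\sum_x u(x)^2/q(x).$$

Put $K_w=\sum_sw(s)(W_s-p_w)(W_s-p_w)^{\mathsf T}$. The squared *canonical correlations* $\rho_j^2(w)$ are the $d$ eigenvalues of $V(p_w)^{-1}K_w$. Equivalently, they are the stationary values of

$$\frac{\operatorname{Var}E[f(X)|S]}{\operatorname{Var}f(X)},\qquad f=u/p_w,\quad u\in T,\quad S\sim w.$$

They lie in $(0,1]$ when $w$ is positive. We write $\sigma_j=\sqrt{1-\rho_j^2}$. All suprema over $w$ are over positive PMFs, and $\kappa^*=\sup_w\kappa(w)$.

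## III. The Price of a Class Chosen in Hindsight

Suppose that a predictor $q^j$ has been designed for each of $M$ classes. Their uniform mixture has expected length at most $\min_jE\bar L(q^j)+\ln M$. When the data decide the class, the minimum must be moved inside the expectation. The encoder cannot simply transmit the minimizing index, because that index depends on the unknown source.

*Theorem 1:* There are absolute constants $C_1,C_2>0$ with the following properties.

a) For any $M\ge2$ predictors there is a length function such that every source satisfies

$$EL(\boldsymbol X)\le E\min_j\bar L(q^j)+C_1\ln^2M. \tag{3}$$

b) For all large $M$ there are $n$ and $M$ predictors on $M+1$ letters for which no length function satisfies (3), with $C_2$ in place of $C_1$, for every source.

The bound does not involve $n$, the alphabet, or the smallest predicted probability. This will let us treat an AVS with zero transition probabilities. Part b) is proved in Appendix II.

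*Proof of a):* The PMFs on $\mathcal X^n$ form a compact set, and each source imposes a closed condition on $e^{-L}$. It therefore suffices to treat finitely many sources for which the right side of (3) is finite. Give them a prior, and let $J=J(\Theta,\boldsymbol X)$ be the minimizing index. By (2), we must bound $H(\boldsymbol X)-E\bar L(q^J)$.

Let $q_t$, $q_t'$ and $p_t'$ be the conditional PMFs of $X_t$ given $X^{t-1}$, given $(X^{t-1},J)$, and given $(X^{t-1},\Theta,J)$, respectively. Put $\tilde q_t=E[p_t|X^{t-1},J]$. This is the conditional law of a fresh draw from $p_t$, as in the theory of decoupling [5]. Then

$$H(\boldsymbol X)-E\bar L(q^J)=\sum_tE\langle\tilde q_t,\ln(q^J_t/q_t)\rangle\le\sum_tED(\tilde q_t\|q_t). \tag{4}$$

Let $h^2(p,q)=|\sqrt p-\sqrt q|^2$. We use $h^2\le D$, and the fact that $p\le Rq$ implies $D(p\|q)\le(2+\ln R)h^2(p,q)$ [22].

With $\pi_t(j)=\Pr\{J=j|X^{t-1}\}$, we have $\tilde q_t\le q_t/\pi_t(J)$. Also, $q_t'=E[p_t'|X^{t-1},J]$. The triangle inequality for $h$ and the joint convexity of $h^2$ give

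$$h^2(\tilde q_t,q_t)\le2E[D(p_t'\|p_t)|X^{t-1},J]+2D(q_t'\|q_t).$$

Hence the right side of (4) is at most

$$6\sum_{k\ge0}\sum_tE\Big[1\{\pi_t(J)\le e^{-k}\}\big(D(p_t'\|p_t)+D(q_t'\|q_t)\big)\Big]. \tag{5}$$

Fix $j$ and $k$. Let $\tau$ be the first $t$ with $\pi_t(j)\le e^{-k}$, and put $a_{jk}=\Pr\{J=j,\tau\le n\}$. Then $a_{jk}\le e^{-k}$ and $\sum_ja_{jk}\le1$.

Let $m_t=\Pr\{J=j|\Theta,X^t\}$. On $\{J=j\}$, Bayes' rule gives $p_t'(X_t)/p_t(X_t)=m_t/m_{t-1}$. Since $\{\tau\le t\}$ is determined by $X^{t-1}$,

$$\begin{aligned}\sum_tE\big[1\{J=j,\tau\le t\}D(p_t'\|p_t)\big]&=E\Big[1\{J=j,\tau\le n\}\ln\frac{m_n}{m_{\tau-1}}\Big]\\&\le a_{jk}\ln\frac1{a_{jk}}.\end{aligned}$$

The last step uses $m_n\le1$, Jensen's inequality, and $E[1\{J=j,\tau\le n\}/m_{\tau-1}]\le1$. Omitting $\Theta$ gives the same bound for $D(q_t'\|q_t)$.

Thus (5) is at most $12\sum_k\sum_ja_{jk}\ln(1/a_{jk})$. The inner sum is at most $\ln(M+1)$ for every $k$, and at most $Mke^{-k}$ for $k\ge1$. Splitting at $k=\lceil\ln M\rceil$ gives $O(\ln^2M)$. □

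This proof does not exhibit the code. If all predicted probabilities are bounded below, the Soft-Bayes rule [15] is an explicit substitute. Start with uniform weights $\omega_j$, predict $q_t=\sum_j\omega_jq_t^j$, and multiply $\omega_j$ by $(1+e^{z_t})/2$, where $z_t=\ln(q_t^j(X_t)/q_t(X_t))$. The weights keep total mass one, so

$$\sum_t\big(z_t+2\ln\cosh(z_t/2)\big)\le2\ln M.$$

Write $E_t$ for expectation given $X^{t-1}$. The bounded variable $E_tz_t-z_t-2\ln\cosh(z_t/2)$ has conditional mean at most a negative constant times $E_tz_t^2$, and conditional second moment $O(E_tz_t^2)$. A small multiple of its sum over $t$ therefore has exponential moment at most one. As in [21], this gives $E\max_j[\bar L(q)-\bar L(q^j)]=O(\ln M)$, with a constant depending on the lower bound.

## IV. Arbitrarily Varying Sources with Feedback

We allow the permitted excess to depend on the realized class, through a function $k(\bar p)$.

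*Theorem 2:* For every AVS and every continuous function $k$ on the simplex,

$$\lim_{n\to\infty}\frac1{\ln n}\min_L\max_{\text{switches}}E\big[L(\boldsymbol X)-nH(\bar p)-k(\bar p)\ln n\big]=\sup_w\big[\kappa(w)-k(p_w)\big]. \tag{6}$$

In particular, the minimax excess is $(\kappa^*+o(1))\ln n$.

Thus one code attains the excess $Ek(\bar p)\ln n+o(\ln n)$ against all switches if and only if $k(p_w)\ge\kappa(w)$ for all positive $w$. There is no tradeoff between different output distributions.

For a binary symmetric AVS with crossover probability $\epsilon$ and uniform $w$, we have $\kappa(w)=\frac12(1+2\sqrt{\epsilon(1-\epsilon)})^2$. For an erasure AVS with erasure probability $\epsilon$, we have $\kappa(w)=\frac d2(1+\sqrt\epsilon)^2$ for every $w$. If some $W_s$ is strictly positive, then letting $w$ concentrate on $s$ sends all the $\rho_j$ to zero, so $\kappa^*=2d$. The last value has a form that does not refer to states.

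*Corollary 1:* There are length functions such that, uniformly over all sources on $\mathcal X^n$,

$$EL(\boldsymbol X)\le nEH\Big(\frac1n\sum_tp_t\Big)+\big(2(|\mathcal X|-1)+o(1)\big)\ln n.$$

The factor $2$ cannot be reduced.

The lower bound is Theorem 2 for a strictly positive AVS of rank $|\mathcal X|$. The upper bound is proved at the end of Appendix I.

The next result applies to the two-stage mixture of [6] with any prior on the types, and to every mixture of i.i.d. sources.

*Theorem 3:* Suppose that $\rho_j(w)<1$ for some $j$ and some positive $w$. Then there are $C_3>0$ and, for all large $n$, a switch using one bit of feedback against which every permutation-invariant length function has excess at least $C_3\sqrt n$.

*Proof:* There is $u\in T$ such that $u/p_w$ is not constant on the support of some $W_s$. After scaling $u$, there are PMFs $w^\pm>w/2$ with outputs $p^\pm=p_w\pm u$. The function $f=\ln(p^-/p^+)$ is also not constant on that support.

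The first $\lfloor n/2\rfloor$ states form a fixed sequence of type $w+O(1/n)$. Let

$$\xi=\sum_{t\le n/2}\big(f(X_t)-\langle p_t,f\rangle\big).$$

The switch completes the sequence to overall type $w^\pm+O(1/n)$, according to the sign of $\xi$.

Let $\hat p$ be the empirical PMF of $\boldsymbol X$. Invariance and Kraft's inequality give $L(\boldsymbol X)\ge nH(\hat p)-|\mathcal X|\ln(n+1)$. Furthermore,

$$nH(\hat p)-nH(\bar p)=\langle n(\hat p-\bar p),-\ln\bar p\rangle-nD(\hat p\|\bar p).$$

The vector $n(\hat p-\bar p)$ is a sum of bounded martingale differences, and $\bar p$ is bounded below, so the last term has mean $O(1)$. Since $-\ln\bar p=-\frac12\ln(p^+p^-)\pm\frac12f+O(1/n)$, the first term has mean $\frac12E|\xi|+O(1)$. By the central limit theorem, this is of order $\sqrt n$. □

## V. The Direct Part

We cover the possible values of $\bar p$ by small cells, construct a predictor for each cell, and combine the predictors by Theorem 1.

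Let $\mathcal Q$ be the set of positive PMFs in the affine hull of $\{W_s\}$, and let $\Pi$ be the orthogonal projection onto $T$. For $\eta\in T$, let $\psi(\eta)$ be the maximum of $H(q)+\langle\eta,q\rangle$ over the closure of $\mathcal Q$. The maximizer $q(\eta)$ is positive and is characterized by $\Pi\ln q(\eta)=\eta$. Thus $\eta\mapsto q(\eta)$ is a smooth bijection from $T$ to $\mathcal Q$. For $p$ in the affine hull,

$$\langle p,-\ln q(\eta)\rangle=\psi(\eta)-\langle\eta,p\rangle. \tag{7}$$

As a function of $\eta$, this has gradient $q(\eta)-p$ and Hessian $V(q(\eta))$.

The following bound is related to Stewart's theorem on scaled projections [18].

*Lemma 1:* There is $\chi$, depending only on $T$, such that $\|\ln q(\eta)-\ln q(\eta')\|_\infty\le\chi|\eta-\eta'|$.

*Proof:* For each sign pattern occurring in $T$, fix $u\in T$ with that pattern and with all nonzero entries of modulus at least one. Let $\chi$ be the largest $|u|$. Take the $u$ that matches $q(\eta)-q(\eta')$. Then

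$$\|\ln q(\eta)-\ln q(\eta')\|_\infty\le\langle u,\ln q(\eta)-\ln q(\eta')\rangle=\langle u,\eta-\eta'\rangle.\qquad\square$$

Fix a center $c=q(\eta_c)$ and write $V=V(c)$. With $\delta_x$ the unit vector at $x$, put $y(x)=V\Pi\delta_x/c(x)$. This is the gradient of $\ln q(\eta)(x)$ at $\eta_c$. By Lemma 1 and direct substitution,

$$|y(x)|\le\chi,\qquad\sum_xp(x)y(x)=p-c,\qquad\sum_xc(x)y(x)y(x)^{\mathsf T}=V \tag{8}$$

for all $p$ in the affine hull. Let $\kappa_\epsilon(c)=\sup\{\kappa(w):\|p_w-c\|_\infty\le\epsilon\}$.

*Lemma 2:* For every $\epsilon>0$ there are $r\in(0,\epsilon)$ and $C<\infty$ with the following property. For every $c=p_v$ with $v$ positive, there is a predictor $q$ such that, under every switch, for all $m\ge1$ and all $|\eta-\eta_c|\le r$,

$$\sum_{t=1}^m\langle p_t,\ln(q(\eta)/q_t)\rangle\le(\kappa_\epsilon(c)+\epsilon)\ln m+C+C\,\Xi_m. \tag{9}$$

Here $e^{\Xi_m}$ is a supermartingale with initial value one that does not depend on $\eta$.

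The proof is in Appendix I. In the $j$th canonical direction, the predictor corrects its estimate with gain close to $(1+\sigma_j)/t$, whereas counting letters corresponds to gain $1/t$.

*Proof of the upper bound in (6):* Let $\Delta$ be the right side of (6), and let $v_0$ be uniform on $\mathcal S$. Consider the PMFs $p_v$ with $v=(1-1/n)w+v_0/n$, where $w$ is arbitrary. Their parameters $\eta$ lie in a ball of radius $O(\ln n)$. Choose an $r$-net among them, of size $M=O(\ln^dn)$, and take the predictors of Lemma 2 at its points.

The PMF $p'=(1-1/n)\bar p+p_{v_0}/n$ satisfies $n\langle\bar p,-\ln p'\rangle\le nH(\bar p)+2$. Let $J$ index a net point within $r$ of its parameter. Lemma 1 gives $\|c_J-\bar p\|_\infty=O(\epsilon+1/n)$. For large $n$, therefore,

$$\kappa_\epsilon(c_J)+\epsilon\le\Delta+k(\bar p)+\epsilon',$$

where $\epsilon'\to0$ as $\epsilon\to0$, by uniform continuity of $k$. Also, $E\,\Xi_n^J\le\ln E\sum_je^{\Xi_n^j}\le\ln M$. Theorem 1 and (9) now give a length function with

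$$E\big[L(\boldsymbol X)-nH(\bar p)-k(\bar p)\ln n\big]\le(\Delta+\epsilon')\ln n+O\big((\ln\ln n)^2\big)$$

for every switch. □

For a strictly positive AVS, the net may be chosen independently of $n$ and the Soft-Bayes rule applies. For each $\epsilon$, the code is then explicit and sequential, and it need not know $n$.

## VI. The Converse Part

We construct a randomized switch that keeps the running average of the $p_t$ close to an estimate computed from the outputs with gain $(1+\sigma_j)/t$. The steering must be almost unpredictable from the outputs, or a code could exploit it. It is concealed by a recursion of the Schalkwijk–Kailath kind [17]. The informed trader in Kyle's model [11] hides in a similar way.

Fix a positive $w$ and take $c=p_w$ in (8). Choose linear coordinates on $T$ in which $V=I$ and $K_w=\rho^2$, where $\rho=\operatorname{diag}(\rho_j)$. Put $\sigma=\operatorname{diag}(\sigma_j)$. Diagonal matrices will be written like scalars.

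Let $m(p)$ be the coordinate vector of $p-c$. We also use coordinate vectors as arguments of $H$ and $D$. Near the origin,

$$D(\mu\|\mu')=(\tfrac12+o(1))|\mu-\mu'|^2. \tag{10}$$

If $S\sim w$, Bayes' rule gives $E[m(W_S)|X]=\rho^2y(X)$. The residual $m(W_S)-\rho^2y(X)$ therefore has covariance $\rho^2-\rho^4=\rho^2\sigma^2$. Choose an affine map $\mu\mapsto w_\mu$, with values PMFs for small $\mu$, such that $w_0=w$ and $m(p_{w_\mu})=\mu$.

*The switch.* Fix small $\alpha,\epsilon>0$ and put $\delta=\alpha^3$. Let

$$t_1=\lceil n^\epsilon\rceil,\qquad \ell_b=\lceil\delta t_b\rceil,\qquad t_{b+1}=t_b+\ell_b.$$

Block $b$ is the interval $(t_b,t_{b+1}]$. Use all blocks ending by time $n^{1-\epsilon}$. Their number is $b^*=(1-2\epsilon+o(1))\ln n/\ln(1+\delta)$. Below, $o(1)$ refers to $n\to\infty$ with $\alpha$ and $\epsilon$ fixed, uniformly in $b$. Put

$$\lambda=1-\frac{\alpha^2}{1+\sigma},\qquad P=\frac{2\alpha^2/(1+\sigma)}{1+\delta-\lambda^2}=1+O(\alpha).$$

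The first $t_1$ states are i.i.d. $w$. Set $a_1=0$ and privately draw $Z_1\sim\mathcal N(0,P)$. In block $b$, the states are i.i.d. $w_{\mu_b}$, where

$$\mu_b=a_b+\alpha Z_b/\sqrt{\ell_b}.$$

If this vector has norm above $n^{-\epsilon/4}$, set $\mu_b=0$ instead and call the event an *overflow*. With sums over the block, define

$$\nu_b=\ell_b^{-1/2}\sum_t\big(y(X_t)-\mu_b\big),\qquad\zeta_b=\ell_b^{-1/2}\sum_t\big(m(W_{S_t})-\mu_b\big).$$

Given the past, these are centered, have covariances $I+o(1)$ and $\rho^2+o(1)$, and have bounded moments of every order.

At the end of the block, the switch generates a vector $G_b\sim\mathcal N(0,I)$ that is independent of the earlier blocks and of this block's outputs, and satisfies

$$\zeta_b=\rho^2\nu_b+\rho\sigma G_b+o(1)\quad\text{in mean square.} \tag{11}$$

To see that this is possible, condition on the earlier blocks and on this block's outputs. The conditional mean of $\zeta_b$ differs from $\rho^2\nu_b$ by a normalized sum of centered terms of size $O(|\mu_b|)$, which is $o(1)$ in mean square. The remainder is a normalized sum of conditionally independent, bounded, centered vectors, whose covariance tends to $\rho^2\sigma^2$ in probability. By the central limit theorem and convergence of second moments, its conditional law can be coupled with that of $\rho\sigma G_b$ at mean square cost $o(1)$. The switch knows the states, so it can sample $G_b$ from this coupling.

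The switch then sets $Y_b=\alpha Z_b+\nu_b$ and

$$a_{b+1}=a_b+(1+\sigma)\frac{\sqrt{\ell_b}}{t_{b+1}}Y_b,\qquad\sqrt{1+\delta}\,Z_{b+1}=\lambda Z_b-\alpha\nu_b+\frac{\alpha\rho}{1+\sigma}G_b. \tag{12}$$

After time $t^*=t_{b^*+1}$, the states are i.i.d. according to the type of the first $t^*$ states.

The recursion for $Z_b$ is stable, so all its moments are bounded. Since $1+\rho^2/(1+\sigma)^2=2/(1+\sigma)$, its covariance is $P+o(1)$. Every moment norm of $a_b$ is $O(t_1^{-1/2})$. Hence the probability of an overflow is *negligible*, meaning smaller than every power of $1/n$.

*The entropy of the output.* Given the earlier outputs and $Z_1,\dots,Z_b$, the letters of block $b$ are i.i.d. with entropy $H(\mu_b)$. Given these letters too, $Z_{b+1}$ is Gaussian with covariance

$$v=\frac{\alpha^2\rho^2}{(1+\sigma)^2(1+\delta)}.$$

Expand the joint entropy of the outputs and the $Z_b$ forward in time. Then subtract the conditional entropy of the $Z_b$ given the outputs, expanded backward. With $h$ denoting differential entropy, this gives

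$$H(X^{t^*})\ge t_1H(c)+\sum_b\Big[\ell_bEH(\mu_b)+\tfrac12\ln\det(2\pi ev)-h(Z_b|Z_{b+1},X^{t^*})\Big]-O(1). \tag{13}$$

In the absence of overflow, $Y_b=\ell_b^{-1/2}\sum_t(y(X_t)-a_b)$. In that case each coordinate of $a_{b+1}$ is a convex combination of the same coordinates of $a_b$ and of the block average of $y(X_t)$. Thus, outside a negligible event, $Y_b$ equals a function of the outputs of size $O(\sqrt n)$.

Up to $o(1)$, we may therefore bound the last entropy in (13), coordinate by coordinate, by the Gaussian entropy of the error in linearly estimating $Z_b$ from $(Y_b,Z_{b+1})$. In one coordinate, the limiting covariance matrix of $(Z_b,Y_b,Z_{b+1})$ has determinant $Pv$. That of $(Y_b,Z_{b+1})$ has determinant

$$P(1+\alpha^2P)-\frac{\alpha^2(\lambda P-1)^2}{1+\delta}=P\big(1+\alpha^2P-O(\alpha^4)\big).$$

The error variance is the ratio of these determinants. Consequently,

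$$H(X^{t^*})\ge t_1H(c)+\sum_b\Big[\ell_bEH(\mu_b)+\frac{\alpha^2}2\sum_jP_j-O(\alpha^4)\Big]-o(\ln n). \tag{14}$$

*The entropy of the average.* Let $\bar m_b$ and $\hat m_b$ be the averages of $m(W_{S_t})$ up to time $t_b$ and over block $b$, respectively. Put

$$U_b=\alpha Z_b+\zeta_b,\qquad R_b=\frac{t_b(\bar m_b-a_b)}{\sqrt{\ell_b}},\qquad\beta=\frac{\sigma(1+\sigma)}\alpha.$$

Without overflow, $\hat m_b=a_b+U_b/\sqrt{\ell_b}$, and so

$$\sqrt{\ell_{b+1}/\ell_b}\,R_{b+1}=R_b+U_b-(1+\sigma)Y_b.$$

By (11) and (12), up to $o(1)$ in mean square,

$$U_b-(1+\sigma)Y_b=-\sigma\alpha Z_b-\sigma(1+\sigma)\nu_b+\rho\sigma G_b=\beta\big(\sqrt{1+\delta}\,Z_{b+1}-Z_b\big).$$

The mean square norm of $R_b-\beta Z_b$ therefore starts bounded and contracts by a fixed factor in each block, apart from an additive $o(1)$. The sum of these norms is $o(\ln n)$.

By Hoeffding's inequality, all $\bar m_b$ and $\hat m_b$ are $o(1)$ outside a negligible event. Since $\hat m_b$ has conditional mean $\mu_b$, (10) gives

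$$\begin{aligned}&E\big[t_{b+1}H(\bar m_{b+1})-t_bH(\bar m_b)-\ell_bH(\mu_b)\big]\\&\quad=E\big[t_bD(\bar m_b\|\bar m_{b+1})+\ell_bD(\hat m_b\|\bar m_{b+1})-\ell_bD(\hat m_b\|\mu_b)\big]\\&\quad=\frac{E|U_b-\delta R_b|^2}{2(1+\delta)}-\frac12\sum_j\rho_j^2+o(1).\end{aligned} \tag{15}$$

Replace $R_b$ by $\beta Z_b$, sum (15) over the blocks, and subtract from (14), using $EH(\bar m_1)\le H(c)$. Each block contributes, in each coordinate,

$$\begin{aligned}\frac{\alpha^2P+\rho^2}2-\frac{(\alpha-\delta\beta)^2P+\rho^2}{2(1+\delta)}-O(\alpha^4)&=\delta\Big[\frac{\rho^2}2+\sigma(1+\sigma)+O(\alpha)\Big]\\&=\delta\Big[\frac{(1+\sigma)^2}2+O(\alpha)\Big].\end{aligned}$$

If $p^*$ is the average of $W_{S_t}$ up to time $t^*$, we have shown that

$$H(X^{t^*})-t^*EH(p^*)\ge(1-2\epsilon)\big(\kappa(w)-O(\alpha)\big)\ln n-o(\ln n). \tag{16}$$

The remaining letters add at least $(n-t^*)EH(p^*)$ to the entropy, and $EH(\bar p)\le EH(p^*)$ by concavity. So the right side of (16) also bounds $H(\boldsymbol X)-nEH(\bar p)$ from below. Finally, $EL(\boldsymbol X)\ge H(\boldsymbol X)$ for every $L$, and $\bar p\to p_w$ in probability. Letting $n\to\infty$ and then $\alpha,\epsilon\to0$ completes the proof of Theorem 2. □

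## VII. Sources with Memory

Let a *context* $z_t$ in a finite set evolve by a known rule $z_{t+1}=g(z_t,X_t)$ from a known $z_1$, and let $X_t$ be drawn from $W_{z_t,S_t}$. This includes Markov chains of any order driven by hidden actions.

Each context $z$ defines an AVS, with its own constant $\kappa_z^*$, taken as zero if its dimension is zero. Let $n_z$ be the number of visits to $z$, and let $\bar p_z$ be the average of $p_t$ over those visits.

*Theorem 4:* If every context can be reached from every other through letters that some state can emit, then

$$\min_L\max_{\text{switches}}E\Big[L(\boldsymbol X)-\sum_zn_zH(\bar p_z)\Big]=\Big(\sum_z\kappa_z^*+o(1)\Big)\ln n.$$

*Proof:* For the upper bound, choose one center per context and run the predictor of Lemma 2 on the visits to that context. The number of such choices is a power of $\ln n$. Inequality (9) applies at the random time $n_z\le n$, and $Ee^{\Xi_{n_z}}\le1$ by optional stopping. The argument of Section V is otherwise unchanged.

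For the lower bound, run an independent copy of the switch of Section VI in each context. Equivalently, each context has an independent tape of $n$ states and letters, which advances on visits to that context. Let $P_z$ be the law of the letters on tape $z$. The probability of $\boldsymbol X$ is the product of the $P_z$-probabilities of the portions read. Hence

$$H(\boldsymbol X)-E\sum_zn_zH(\bar p_z)=\sum_zE\Delta_z(n_z),$$

where $\Delta_z(i)=-\ln P_z(X^i)-iH(i^{-1}\sum_{t\le i}W_{z,S_t})$, with time counted on the tape. For $i\ge t^*$, bounding entropy by cross-entropy gives

$$\Delta_z(i)-\Delta_z(t^*)\ge\sum_{t^*<t\le i}\big[-\ln P_z(X_t|X^{t-1})+\langle W_{z,S_t},\ln p^*\rangle\big].$$

Given the past of the tape, each term has mean $D(p^*\|P_z(\cdot|X^{t-1}))\ge0$. Given the other tapes, $n_z$ is a stopping time. Therefore $E\Delta_z(\max\{n_z,t^*\})\ge E\Delta_z(t^*)$.

Outside a negligible event, the conditional probabilities of all possible letters stay bounded below. Reachability and $t^*\le n^{1-\epsilon}$ then make $\{n_z<t^*\}$ negligible. Since $\max_i|\Delta_z(i)|$ has mean square $O(n^2)$, we obtain $E\Delta_z(n_z)\ge E\Delta_z(t^*)-o(1)$. Now apply (16) in each context. □

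We have determined only the coefficient of $\ln n$. The size of the $o(\ln n)$ remainder in Theorems 2 and 4 is left open.

## Appendix I
## Proof of Lemma 2

We choose, in this order, a small $\gamma<\epsilon$, a large $\lambda$, a large $N$, and a small $r$. Constants in $O(\cdot)$ depend only on the AVS, and those written $C_\gamma$ may also depend on $\gamma$. None depends on $c$.

*Step 1: Splitting the curvature.* The second moment and covariance of $y(X)$ in state $s$ are

$$\Gamma_s=\sum_xW_s(x)y(x)y(x)^{\mathsf T},\qquad\Omega_s=\Gamma_s-(W_s-c)(W_s-c)^{\mathsf T}.$$

Functions of $s$ are extended linearly to measures $w$. Let $\mathcal W$ be the set of PMFs $w$ with $(1-\gamma)c\le p_w\le(1+\gamma)c$. We claim that there are symmetric $A,B\succeq\gamma V$ with $A+B=(1-2\gamma)V$ such that

$$\tfrac12\operatorname{tr}(A^{-1}\Gamma_w)+\tfrac12\operatorname{tr}(B^{-1}\Omega_w)\le\kappa_\epsilon(c)+O(\sqrt\gamma),\qquad w\in\mathcal W. \tag{A1}$$

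The left side is convex in $(A,B)$ and linear in $w$. By the minimax theorem and continuity, it suffices to treat one positive $w$ at a time.

Take coordinates in which $V=I$ and $K_w$ is diagonal. Since $V(p_w)\succeq(1-\gamma)V$, the diagonal entries are at least $(1-\gamma)\rho_j^2(w)$. Moreover, $\Gamma_w\preceq(1+\gamma)I$ and $\Omega_w\preceq(1+\gamma)I-K_w$. Put $s_j=\sqrt{\sigma_j^2+2\gamma}$, and take $A$ diagonal with entries $(1-2\gamma)/(1+s_j)$. The left side of (A1) is then at most

$$\frac{\sum_j(1+s_j)(1+\gamma+s_j)}{2(1-2\gamma)}=\kappa(w)+O(\sqrt\gamma).$$

*Step 2: A change of parameter.* For $a\in T$ with $|a|\le2r$, put

$$h_a(x)=\langle a,y(x)\rangle,\qquad\eta(a)=\eta_c+a-\frac\gamma2\Pi(h_a^2),\qquad q^a=q(\eta(a)).$$

For small $r$, Brouwer's theorem shows that every $\eta$ within $r$ of $\eta_c$ equals some $\eta(a)$. By Lemma 1, $q^a=(1+O(r))c$.

Let $F_t(a)=\langle p_t,-\ln q^a\rangle$. By (7) and (8),

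$$\begin{aligned}\nabla F_t(a)&=\sum_x\big(q^a(x)-p_t(x)\big)\big(1-\gamma h_a(x)\big)y(x),\\\nabla^2F_t(a)[b,b]&=\|b-\gamma\Pi(h_ah_b)\|^2_{V(q^a)}+\gamma\langle p_t-q^a,h_b^2\rangle.\end{aligned}$$

We have $\|\Pi f\|_V^2\le\langle c,f^2\rangle$ by the Cauchy–Schwarz inequality, and $\langle c,h_b^2\rangle=\|b\|_V^2$. Thus, for small $r$,

$$\nabla^2F_t\succeq(1-2\gamma)V+\gamma\Gamma_{S_t}=A+Q_t,\qquad Q_t=B+\gamma\Gamma_{S_t}. \tag{A2}$$

The term $\gamma\Gamma_{S_t}$ will control the noise of rarely used states.

*Step 3: The recursion.* We use the standard projected gradient inequality; cf. [9]. Let $M_t=NI+\sum_{i\le t}D_i$ with $D_i\succeq0$. Let $u_1=0$, and let $u_{t+1}$ minimize $\langle g_t,u\rangle+\frac12\|u-u_t\|^2_{M_t}$ over $|u|\le2r$. Then, for $|a|\le2r$,

$$\sum_t\langle g_t,u_t-a\rangle\le2Nr^2+\frac12\sum_t\|u_t-a\|^2_{D_t}+\frac12\sum_t\|g_t\|^2_{M_t^{-1}}. \tag{A3}$$

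This follows by summing $\|u_{t+1}-a\|^2_{M_t}\le\|u_t-M_t^{-1}g_t-a\|^2_{M_t}$.

Put $A_t=NI+tA$ and $B_t=NI+tB$. Define $a_t$ by the above recursion, with $D_t=A$ and

$$g_t=\sum_x\big(q^{a_t}(x)-\delta_{X_t}(x)\big)\big(1-\gamma h_{a_t}(x)\big)y(x).$$

This uses only the outputs. The vector $\xi_t=\nabla F_t(a_t)-g_t$ is a martingale difference. By (A2) and (A3),

$$\sum_t[F_t(a_t)-F_t(a)]\le2Nr^2+\frac12\sum_t\|g_t\|^2_{A_t^{-1}}-\sum_tl_t(a),$$

where $l_t(u)=\langle\xi_t,u-a_t\rangle+\frac12\|u-a_t\|^2_{Q_t}$.

To bound the last sum we introduce a second sequence, used only in the analysis, as in [14]. (A related use of a doubled step size to retain curvature appears in [12].) Define $u_t$ by the same recursion, with $D_t=Q_t$ and gradients $\nabla l_t(u_t)=\xi_t+Q_te_t$, where $e_t=u_t-a_t$. By (A3),

$$\sum_t[l_t(u_t)-l_t(a)]\le2Nr^2+\frac12\sum_t\|\xi_t+Q_te_t\|^2_{B_t^{-1}}.$$

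Since $Q_t\preceq2\chi^2I$, taking $N\ge4\chi^2(1+1/\gamma)$ gives

$$\|\xi_t+Q_te_t\|^2_{B_t^{-1}}\le(1+\gamma)\|\xi_t\|^2_{B_t^{-1}}+\tfrac12\|e_t\|^2_{Q_t}.$$

With $Z_t=\frac12\|g_t\|^2_{A_t^{-1}}+\frac{1+\gamma}2\|\xi_t\|^2_{B_t^{-1}}$, we conclude that

$$\sum_t[F_t(a_t)-F_t(a)]\le4Nr^2+\sum_t\Big[Z_t-\langle\xi_t,e_t\rangle-\frac\gamma4\|e_t\|^2_{\Gamma_{S_t}}\Big].$$

The martingale difference $Z_t-E_tZ_t-\langle\xi_t,e_t\rangle$ is bounded and has conditional variance $O(E_tZ_t+\|e_t\|^2_{\Gamma_{S_t}})$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we see that for every sufficiently large $C$,

$$\Xi_m=\frac1C\sum_{t\le m}\Big[Z_t-(1+\gamma)E_tZ_t-\langle\xi_t,e_t\rangle-\frac\gamma4\|e_t\|^2_{\Gamma_{S_t}}\Big]$$

makes $e^{\Xi_m}$ a supermartingale.

It remains to bound $E_tZ_t$. Put

$$\alpha_t(x)=\frac1{N+tc(x)},\qquad\phi_t(s)=\tfrac12\operatorname{tr}(A_t^{-1}\Gamma_s)+\tfrac12\operatorname{tr}(B_t^{-1}\Omega_s).$$

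Note that $\langle c,\alpha_t\rangle\le|\mathcal X|/t$. By (8), the squared norm of $y(x)$ under either $A_t^{-1}$ or $B_t^{-1}$ is at most

$$\min\Big\{\frac{\chi^2}N,\frac1{\gamma tc(x)}\Big\}\le C_\gamma\alpha_t(x).$$

Also, $g_t=-(1+O(r))y(X_t)+\sum_xO(r)c(x)y(x)$. Therefore

$$(1+\gamma)E_tZ_t\le\tilde\phi_t(S_t),\qquad\tilde\phi_t(s)=(1+\gamma)^2\phi_t(s)+C_\gamma r\langle W_s+c,\alpha_t\rangle, \tag{A4}$$

and

$$\sum_{t\le m}[F_t(a_t)-F_t(a)]\le4Nr^2+\sum_{t\le m}\tilde\phi_t(S_t)+C\,\Xi_m. \tag{A5}$$

*Step 4: Removing the dependence on the states.* We claim that, for $\lambda$ depending only on $\gamma$ and the AVS, every PMF $w$ satisfies

$$t\tilde\phi_t(w)-\lambda\Delta\le\kappa_\epsilon(c)+O(\sqrt\gamma)+C_\gamma r,\qquad\Delta=t\sum_x\alpha_t(x)|p_w(x)-c(x)|. \tag{A6}$$

Let $\beta$ be a sufficiently small multiple of $\gamma$, and put $\beta_0=\beta^{|\mathcal X|+2}$. Since $t\tilde\phi_t(w)\le C_\gamma(1+\Delta)$, a large $\lambda$ settles the case $\Delta\ge\beta_0$. Otherwise,

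$$|p_w(x)-c(x)|\le\beta_0\big(c(x)+N/t\big)\quad\text{for all }x.$$

One of the intervals $[\beta^{j+1},\beta^j)$, $1\le j\le|\mathcal X|+1$, contains none of the numbers $tc(x)/N$. Call a letter *rare* if $tc(x)/N<\beta^{j+1}$, and call a state rare if it can emit a rare letter. Under both $w$ and $v$, the rare states have mass $O(\beta^{j+1}N/t)$. Since $\phi_t\le\chi^2/N$, they contribute $O(\beta)/t$ to $\phi_t(w)$.

Let the measure $w'$ agree with $v$ on the rare states and with $w$ elsewhere. Its output equals $c(x)$ at rare letters. At the other letters, $N/t\le c(x)/\be
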